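\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\Gr}{\mathrm{Gr}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Memory Cost of Performance Enhancement in Parameter Estimators: A Converse to Dynamic Regressor Extension and Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic regressor extension and mixing makes each of the $q$ parameter errors of a noise-free linear regression monotone and, under persistent excitation, allows arbitrarily fast convergence. It uses of the order of $q^2$ states. We study what remains of these properties for arbitrary nonlinear estimators that retain only $B$ bits, $q\le B\le cq^2$, where $c$ is a small absolute constant. First, if the errors are monotone for all regressors and parameters, then on some perfectly conditioned periodic regressors the estimate cannot move at all for $cq^2/B$ periods, although a sampled gradient estimator converges in one. A new monotone estimator, which computes no determinant, attains this dead time up to logarithmic factors for a fixed condition number. Second, consider the regressors whose Gramians on consecutive windows lie between $\alpha I$ and $\beta I$, with $\beta\ge2\alpha$. As $B/q^2\to0$ no estimator, even a randomized and non-monotone one, improves on the worst-case contraction factor $(\beta-\alpha)/(\beta+\alpha)$ of the sampled gradient.
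\end{abstract}

\section{Introduction}

This paper asks how much memory an on-line estimator needs to deliver the improvements obtained with Dynamic Regressor Extension and Mixing (DREM). That procedure, due to Aranovskiy, Bobtsov, Ortega and Pyrkin \cite{DREM}, filters a regression with $q$ unknowns until it becomes square, and then splits it into $q$ scalar ones. Every parameter error is then monotone, \emph{whatever the regressor}. With suitable filters and persistency of excitation (PE), the rate of convergence can be assigned freely \cite{NEW,YIORT}. DREM, its descendants \cite{GD,LSD}, Kreisselmeier's scheme \cite{KRE} and least squares all propagate a $q\times q$ matrix, while the gradient estimator propagates a vector. It is natural to ask whether a better design could dispense with the matrix. We answer this for all estimators that keep $B$ bits between sampling instants, with $q\le B\le cq^2$ and no restriction on their structure or on computation.

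The first problem is \emph{monotonicity}. We prove that an estimator whose errors are monotone for all regressors and parameters obeys
\[
\mbox{memory}\times\mbox{dead time}\ \ge\ c\,q^2,
\]
where the dead time is the worst-case number of excitation windows before the estimate first moves. The bound already holds for periodic regressors whose Gramian is a multiple of the identity. Such regressors are trivial for the gradient, so the delay is the price of monotonicity alone. The proof rests on a geometric fact of independent interest: the union of a not too small family of subspaces of small codimension fills almost all of a large ellipsoid. We also give a monotone estimator that meets the bound up to logarithmic factors, for a fixed condition number. It generates the extended regressor a few rows at a time.

The second problem is \emph{speed}. Worst-case rates under PE are known for the gradient flow itself \cite{CMP}, and schemes of low order, such as high-order tuners \cite{CUIANN}, have been proposed to accelerate it. We prove that, in the limit $B/q^2\to0$, the worst-case contraction factor of a sampled gradient estimator is exactly optimal among all estimators, deterministic or randomized, whenever the condition number is at least two.

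The closest earlier bounds come from learning theory, after the work of Raz over finite fields \cite{RAZ1,RAZ2}. Quadratic memory is needed to solve a general real linear system in one pass \cite{DKS}. For independent isotropic Gaussian regressors, subquadratic memory forces $\Omega(q\log\log(1/\delta))$ samples for small errors $\delta$ \cite{SSV}, a bound recently raised to $\Omega(q\log(1/\delta))$ \cite{OAI1,OAI2}. These results do not address monotonicity, and they give neither the exact rate nor its dependence on the excitation level. The communication needed to decide singularity of integer matrices is studied in \cite{CHUSCH}, without a guarantee that the nonsingular instances are well conditioned. Borrowed techniques are credited where they are used.

Section \ref{sec2} sets up the model. Monotonicity is treated in Section \ref{sec3} and speed in Section \ref{sec4}, at whose end the results are combined. Section \ref{sec5} lists open problems.\\

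\noindent{\bf Notation} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm and $P_V$ the orthogonal projector onto $V$. $\Gr(d)$ is the set of $d$-dimensional subspaces of the ambient space, and $\mu$ is its rotation invariant probability measure. $N(v,\Sigma)$ is the Gaussian law. Logarithms are natural. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, and $C$ may change from line to line. Note that $q\le B\le cq^2$ forces $q\ge1/c$, so $q$ may be taken large in the lower bounds.

\section{Parameter Estimators with Limited Memory}
\label{sec2}

\subsection{Gradient and DREM estimators}

The data satisfy
\begin{equation}\label{reg}
y(t)=m^\top(t)\theta,
\end{equation}
with $m:\rea_+\to\rea^q$ bounded and measurable and $\theta\in\rea^q$ unknown. Estimates start at $\hat\theta(0)=0$, and $\tilde\theta:=\hat\theta-\theta$. Fix $T>0$ and call $I_k:=[(k-1)T,kT)$ the $k$-th window. For $0<\alpha<\beta$ let $\calm(\alpha,\beta)$ be the set of regressors with
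\begin{equation}\label{pe}
\alpha I\le G_k:=\int_{I_k}mm^\top dt\le\beta I,\qquad k\ge1.
\end{equation}
This set contains the regressors that satisfy the usual sliding-window PE condition \cite{SASBOD} with constants $(\alpha,\beta,T)$. Its members satisfy that condition with $(\alpha,3\beta,2T)$. Put
\[
\rho:=\frac{\beta-\alpha}{\beta+\alpha},\qquad\gamma:=\frac2{\alpha+\beta}.
\]
The sampled gradient estimator
\begin{equation}\label{grad}
w_k=w_{k-1}+\gamma\int_{I_k}m\,(y-m^\top w_{k-1})\,dt,\qquad w_0=0,
\end{equation}
needs $2q$ registers. On $\calm(\alpha,\beta)$ we have $\|I-\gamma G_k\|\le\rho$, so $|w_k-\theta|\le\rho^k|\theta|$. The individual errors may grow: with $m=(1,1)$ and $\theta=(0,1)$ the first estimate leaves its correct initial value.

DREM forms an extended regression $Y_e=M_e\theta$, for instance with $M_e=G_k$ and $Y_e=\int_{I_k}my\,dt$, and multiplies it by the adjugate of $M_e$. This gives $Y_i=\phi\,\theta_i$ with $\phi=\det M_e$. Scalar estimators for these equations have monotone errors for every $m$, and under \eqref{pe} they reach any accuracy from the data of one window.

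\subsection{The class of estimators}

Let $t_j:=jT/4$, and let $D_j$ be the restriction of $(m,y)$ to $[t_{j-1},t_j)$.

\begin{assumption}[Memory]\label{ass1}
There are a set of at most $2^B$ states, a fixed initial state $x_0$, and Borel maps $F_j,H_j$ such that
\[
x_j=F_j(x_{j-1},D_j),\qquad\hat\theta(t_j)=H_j(x_j)\in\rea^q.
\]
\end{assumption}

The maps may depend on $q,\alpha,\beta,T$. Between sampling instants memory is unlimited. A \emph{randomized} estimator draws its maps at random, independently of the data. An estimator with $n$ registers of $\ell$ bits has $B=n\ell$. Some limit on precision or regularity is indispensable, since a single real number can encode a whole matrix.

For the first lower bound only a weak consequence of monotonicity is needed.

\begin{assumption}[Decoupling on $\Theta\subset\rea^q$ with tolerance $\delta\ge0$]\label{ass2}
For every bounded $T$-periodic regressor, every $\theta\in\Theta$ and every $i$,
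\[
\theta_i=0\quad\Longrightarrow\quad|\hat\theta_i(t_j)|\le\delta\ \mbox{ for all }j.
\]
\end{assumption}

In words, a correctly initialized estimate is not spoiled by the other parameters. This holds with $\delta=0$ if each $|\tilde\theta_i|$ is nonincreasing, or merely if $|\tilde\theta_i(t)|\le M|\tilde\theta_i(0)|$ for some finite $M$. The tolerance allows for round-off.

\section{The Cost of Monotone Transients}
\label{sec3}

A decoupled estimator may change $\hat\theta_i$ only after it has excluded $\theta_i=0$. We show that for a long time its states are compatible with a regressor that has a null vector, which makes this impossible.

\subsection{Unions of subspaces}

Two standard facts are used.

\begin{itemize}
\item[F1.] If $\zeta\sim N(0,I)$ and $f$ is $L$-Lipschitz, then $\E e^{s(f(\zeta)-\E f(\zeta))}\le e^{s^2L^2/2}$ for all real $s$ \cite[Thm.~5.5]{BLM}. Hence $\Pb(f\ge\E f+t)\le e^{-t^2/(2L^2)}$. By Jensen's inequality, $|\E[f\,|\,\mathcal E]-\E f|\le L\sqrt{2b}$ for every event with $\Pb(\mathcal E)\ge e^{-b}$.
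\item[F2.] If $V\sim\mu$ on $\Gr(d)$ and $A\in\rea^{q\times q}$ is invertible, the law of $AV$ has $\mu$-density
\[
|\det A|^{-d}\det\big(Q^\top(AA^\top)^{-1}Q\big)^{-q/2}
\]
at the subspace with orthonormal basis $Q\in\rea^{q\times d}$ \cite{CHI}.
\end{itemize}

\begin{lemma}\label{lem1}
There are absolute constants $c_0\in(0,1)$ and $q_0$ with the following property. Let $q\ge q_0$ and $2q/3\le d<q$. Let $\calv\subset\Gr(d)$ be compact, with $\mu(\calv)\ge e^{-b}$ and $b\le c_0q^2$. Then there is a matrix $0<\Sigma\le I$, with $\log\det\Sigma\ge-48b/q$, such that $v\sim N(0,\Sigma)$ lies in some member of $\calv$ with probability at least $1-e^{-c_0q}$.
\end{lemma}

\begin{proof}
\emph{Step 1: change of coordinates.} For $\|A\|\le1$ and $V\sim\mu$ put $J(A):=|\det A|^{q/24}\,\Pb(AV\in\calv)$. By F2, $J$ is continuous. Let $A_\star$ maximize it and set $\Sigma:=A_\star A_\star^\top$. Both factors of $J(A_\star)$ are at most one, and their product is at least $J(I)\ge e^{-b}$. This gives the bound on $\det\Sigma$, and also $\mu(A_\star^{-1}\calv)\ge e^{-b}$.

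From now on write $\calv$ for $A_\star^{-1}\calv$. The inequality $J(A_\star A)\le J(A_\star)$ reads
\begin{equation}\label{spread}
\Pb(AV\in\calv)\le|\det A|^{-q/24}\mu(\calv)\qquad\mbox{for invertible $A$ with }\|A\|\le1.
\end{equation}
Let $Z$ be the complement of the union of the members of $\calv$. It is an open cone, which we may assume nonempty. Let $\zeta\sim N(0,I_q)$ and define $h$ by $\Pb(\zeta\in Z)=e^{-h}$. We must prove $h\ge c_0q$.

\emph{Step 2: a smooth density that vanishes on $Z$.} Let $V$ have the law $\mu$ conditioned on $\calv$ and, given $V$, let $X\sim N(0,\frac qdP_V)$. Take both independent of $\zeta$. The characteristic function of $X$ satisfies $0\le\chi(\xi)\le\E e^{-|P_V\xi|^2/2}$.

For $|\xi|\ge\sqrt q$ take $t:=\sqrt q/|\xi|$ and $A:=I-(1-t)\xi\xi^\top/|\xi|^2$. The density in F2 equals
\[
t^{-d}\Big(1+(t^{-2}-1)\frac{|P_V\xi|^2}{|\xi|^2}\Big)^{-q/2}\ \ge\ t^{-d}e^{-|P_V\xi|^2/2}.
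\]
Integrating over $\calv$ and using \eqref{spread} gives $\chi(\xi)\le t^{d-q/24}\le t^{5q/8}$.

Let $n:=\lfloor q/16\rfloor$. The ball of radius $\sqrt q$ has volume at most $(2\pi e)^{q/2}$. In polar coordinates,
\[
\int|\xi|^{2n}\chi^2d\xi\le q^n(2\pi e)^{q/2}\,q\Big(\int_0^1r^{q-1}dr+\int_1^\infty r^{-q/8-1}dr\Big)=9q^n(2\pi e)^{q/2}.
\]
By Plancherel's theorem $X$ has a density $g$ in the Sobolev space $H^n(\rea^q)$, and for $u\in\rea^q$
\begin{equation}\label{sob}
\|(u^\top\nabla)^ng\|_{L^2}\le3(|u|\sqrt q)^n(2\pi e)^{q/4}(2\pi)^{-q/2}.
\end{equation}

\emph{Step 3: $X$ stays away from $Z$.} The function $g$ and its weak derivatives vanish on the open set $Z$. In Taylor's formula, which holds in $L^2$, only the remainder survives:
\[
g(x-u)=\int_0^1\frac{(1-s)^{n-1}}{(n-1)!}\,[(-u^\top\nabla)^ng](x-su)\,ds\qquad\mbox{for a.e. }x\in Z.
\]
Thus $\|g(\cdot-u)\|_{L^2(Z)}$ is at most $1/n!$ times the right side of \eqref{sob}. By the Cauchy--Schwarz inequality,
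\[
\Pb\big(X+u\in Z,\ |X+u|\le2\sqrt q\big)\le3(2e)^{q/2}\frac{(|u|\sqrt q)^n}{n!}.
\]
Take $u=\eta\zeta$ and average. Since $\E|\zeta|^n\le(2q)^{n/2}$, $n!\ge(n/e)^n$ and $n\ge q/17$, the result is at most $3(2e)^{q/2}(66\eta)^n$. We fix an absolute constant $\eta\in(0,\frac12)$ so small that this is at most $e^{-q}$.

Given $V$, the vector $X+\eta\zeta$ is centered Gaussian, with covariance of trace at most $2q$ and norm at most $2$. By F1 its norm exceeds $2\sqrt q$ with probability at most $e^{-q/12}$. Therefore
\begin{equation}\label{away}
\Pb(X+\eta\zeta\in Z)\le2e^{-q/12}.
\end{equation}

\emph{Step 4: $X$ cannot stay away from a large set.} Define $\psi>0$ by $e^{-\psi(x)^2}=\Pb(x+\eta\zeta\in Z)$. Differentiation gives $-\nabla(\psi^2)(x)=\eta^{-1}\E[\zeta\,|\,x+\eta\zeta\in Z]$. By F1, applied to linear functions, this has norm at most $\sqrt2\,\psi(x)/\eta$. Hence $\psi$ is $\eta^{-1}$-Lipschitz.

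Because $Z$ is a cone, $\E e^{-\psi(\zeta)^2}=e^{-h}$. The event $\psi(\zeta)^2\le h+\log2$ thus has probability at least $e^{-h}/2$, and F1 gives
\[
\E\psi(\zeta)\le3\eta^{-1}\sqrt{h+1}.
\]
Next let $\zeta_1,\dots,\zeta_d$ be independent copies of $\zeta$. Their span has law $\mu$, and $\frac1d\sum_i\psi(\zeta_i)$ is $(\eta\sqrt d)^{-1}$-Lipschitz. By F1 and symmetry,
\[
\E[\psi(\zeta_1)\,|\,\mathrm{span}(\zeta_1,\dots,\zeta_d)\in\calv]\le\E\psi(\zeta)+\eta^{-1}\sqrt{3b/q}.
\]
Given that the span is $V$, the direction of $\zeta_1$ is uniform in $V$ and independent of its length, which keeps its original law. The direction of $X$ given $V$ is also uniform and independent of its length. Moreover $\E\big||\zeta_1|-\sqrt q\big|\le\sqrt2$ and $\E\big||X|-\sqrt q\big|\le\sqrt3$. Coupling the directions, we get
\[
\E\psi(X)\le M:=\eta^{-1}\big(3\sqrt{h+1}+\sqrt{3b/q}+4\big).
\]
By Markov's inequality, $\Pb(X+\eta\zeta\in Z)=\E e^{-\psi(X)^2}\ge\frac12e^{-4M^2}$. Together with \eqref{away} this yields $M\ge\sqrt q/8$ for large $q$. Take $c_0:=(\eta/100)^2$. If $h<c_0q$, then $M\le\sqrt q/20+7/\eta$, a contradiction for large $q$.
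\end{proof}

\begin{remark}
Step 1 is a real counterpart of conditioning on frequent linear equations, as done over finite fields in \cite{RAZ1}. Step 2 is in the tradition of Fourier proofs of projection theorems \cite{MAT}. Sampling of sets by random subspaces is studied in \cite{KLAREG}. The specific point here is that $g$ is not shown to be close to a Gaussian density. Its smoothness, combined with concentration, suffices to make its support almost full.
\end{remark}

\subsection{A lower bound on the dead time}

Choose an orthonormal basis $u_1,\dots,u_r$ of $V^\perp$ as a Borel function of $V$. We say that $m$ \emph{scans $V^\perp$ with weight $\lambda$} on an interval of length $L$ if it takes the values $\sqrt{\lambda r/L}\,u_i$, in turn, on $r$ equal subintervals. The Gramian on that interval is $\lambda P_{V^\perp}$, and the data depend only on $V$ and $P_{V^\perp}\theta$.

Draw a uniformly distributed orthogonal $q\times q$ matrix. Split its columns into four groups of sizes $\lfloor q/4\rfloor$ or $\lceil q/4\rceil$, and let $V_j$ be the orthogonal complement of group $j$. Let $m$ be the $T$-periodic regressor that scans $V_j^\perp$ with weight $\alpha$ in the $j$-th quarter of each period. Then
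\begin{equation}\label{white}
\int_t^{t+T}mm^\top ds=\alpha I\qquad\mbox{for all }t\ge0,
\end{equation}
and \eqref{grad} with gain $1/\alpha$ gives $w_1=\theta$.

\begin{proposition}\label{pro1}
Let an estimator satisfy Assumptions \ref{ass1} and \ref{ass2} with $B\ge q$, and let $k\ge1$ satisfy
\[
kB\le c\,q^2.
\]
Fix $\theta$. With probability at least $1-2^{-q}$ over the regressor just described, the following hold.
\begin{itemize}
\item[(i)] If $\Theta=\rea^q$, then $|\hat\theta_i(t_j)|\le\delta$ for all $i$ and all $t_j\le kT$. In particular, if $\delta=0$ the estimate has not moved.
\item[(ii)] If $\Theta$ is the unit ball and $|\theta|\le c$, the same is true for all but at most $CkB/q$ indices $i$.
\end{itemize}
\end{proposition}

\begin{proof}
We begin with the rectangle argument of communication complexity. For a sequence of states $\mathbf x=(x_1,\dots,x_{4k})$ and $j\in\{1,2,3,4\}$, let $\calv_j(\mathbf x)$ be the set of subspaces $V$, of the dimension of $V_j$, with this property: for each $l=0,\dots,k-1$, the data produced by $\theta$ and a scan of $V^\perp$ take the state $x_{4l+j-1}$ to $x_{4l+j}$.

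The realized sequence $\mathbf x$ satisfies $V_j\in\calv_j(\mathbf x)$. There are at most $2^{4kB}$ sequences, and each $V_j$ has law $\mu$. By the union bound, outside an event of probability $2^{-q}$, all four realized families have measure larger than $2^{-4kB-q-2}$. Each then contains a compact family of measure at least $e^{-5kB}$.

Apply Lemma \ref{lem1} to these families to get $\Sigma_1,\dots,\Sigma_4$, and define
\[
\Sigma^{-1}:=I+\sum_{j=1}^4(\Sigma_j^{-1}-I).
\]
Then $\Sigma\le\Sigma_j\le I$. Since $\det(I+P+Q)\le\det(I+P)\det(I+Q)$ for $P,Q\ge0$,
\[
\Lambda:=-\log\det\Sigma\le960\,kB/q\le c_0q/2
\]
if $c$ is small. The density of $N(0,\Sigma)$ is at most $e^{\Lambda/2}$ times that of $N(0,\Sigma_j)$. Let $S$ be the set of vectors that lie in a member of each of the four families. For $v\sim N(0,\Sigma)$ we obtain
\begin{equation}\label{common}
\Pb(v\notin S)\le4e^{\Lambda/2-c_0q}\le e^{-c_0q/2}.
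\end{equation}

Suppose $v\in S$ and $v_i\ne0$. Choose $V_j'\in\calv_j(\mathbf x)$ containing $v$, and let $m'$ be the periodic regressor that scans their orthogonal complements. By induction on time, $(m',\theta)$ produces the sequence $\mathbf x$. Since $m'^\top v\equiv0$, so does $(m',\theta')$, where
\[
\theta':=\theta-(\theta_i/v_i)\,v,\qquad\theta_i'=0.
\]
The estimates are functions of the states. Hence, if $\theta'\in\Theta$, Assumption \ref{ass2} gives $|\hat\theta_i(t_j)|\le\delta$ for $t_j\le kT$ in the original experiment. By \eqref{common}, $S$ is contained in no hyperplane, which proves (i).

For (ii), note that $\mathrm{tr}(I-\Sigma)\le\Lambda$, so at most $2\Lambda$ indices have $\Sigma_{ii}<\frac12$. For any other index, with $c_1:=\sqrt{c_0/8}$ and $q$ large,
\[
\Pb(|v_i|\ge c_1\sqrt q)\ge e^{-c_0q/4}>e^{-c_0q/2}+e^{-q/2}\ge\Pb(v\notin S)+\Pb(|v|>2\sqrt q).
\]
Some $v\in S$ therefore has $|v_i|\ge c_1|v|/2>0$. Then $|\theta'|\le(1+2/c_1)|\theta|\le1$.
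\end{proof}

\subsection{Proposed estimator with a partial extension}

We now build a monotone estimator that stores only $s$ rows of an extended regressor, $1\le s\le q$. Fix a horizon of $\bar k$ windows and an accuracy $\delta\in(0,1]$, and put $\nu:=\delta/(9q\bar k)$.

The gradient estimator \eqref{grad} runs in the background. Time is divided into \emph{cycles}. At the start of a cycle the current $w$ is copied to a register $\vartheta$. The purpose of the cycle is to certify a bound on $e:=\theta-\vartheta$. It consists of $\lceil q/s\rceil$ \emph{stages}, each handling at most $s$ indices. For each index $i$ of a stage, start from $z_i=0$ and $r_i$ equal to the $i$-th coordinate vector. In every window update
\begin{equation}\label{probe}
r_i^+=r_i-\gamma\int_{I_k}m\,(m^\top r_i)\,dt,\qquad
z_i^+=z_i+\gamma\int_{I_k}(m^\top r_i)(y-m^\top\vartheta)\,dt,
\end{equation}
with $r_i$ held constant inside the integrals. The stage ends as soon as $|r_i|\le1/(4\sqrt q)$ for all its indices. The $r_i$ are then discarded and the $z_i$ are kept. At the end of the cycle each $\hat\theta_i$ is projected onto
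\begin{equation}\label{box}
[\vartheta_i-R,\ \vartheta_i+R],\qquad R:=2|z|+2\sqrt q\,\bar k\nu.
\end{equation}
At all other times $\hat\theta$ is constant.

To satisfy Assumption \ref{ass1}, the running sums are rounded at the instants $t_j$. We use two dyadic grids. On the fine one, of step at most $\nu$, the error per window in $w$ and in each $z_i$ has norm at most $\nu$. On the coarse one, the error per window in each $r_i$ has norm at most $1/(9\sqrt q\,\bar k)$. The radius $R$ is rounded up to the fine grid. The estimator halts, keeping its estimate, after $\bar k$ windows or if a register leaves $[-C,C]$.

Without rounding, \eqref{reg} and \eqref{probe} keep $z_i+r_i^\top e$ equal to its initial value $e_i$, for every regressor. With rounding, at the end of a stage,
\[
|e_i-z_i|\le\Big(\frac14+\frac19\Big)\frac{|e|}{\sqrt q}+\bar k\nu.
\]
At the end of a cycle, then, $|e-z|\le\frac12|e|+\sqrt q\,\bar k\nu$, whence
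\begin{equation}\label{cert}
|e|\le R\le3|e|+5\sqrt q\,\bar k\nu.
\end{equation}
The first inequality shows that the interval \eqref{box} contains $\theta_i$. So the projection never increases $|\tilde\theta_i|$.

Now let $m\in\calm(\alpha,\beta)$ and $|\theta|\le1$. Since $\|I-\gamma G_k\|\le\rho$ and $\gamma\beta\le2$, all registers are bounded by an absolute constant, and none overflows. After $l$ windows of a stage, $|r_i|\le\rho^l+1/(9\sqrt q)$. Hence a cycle lasts at most
\begin{equation}\label{tau}
\tau:=\Big\lceil\frac qs\Big\rceil\Big\lceil\frac{\log(8\sqrt q)}{\log(1/\rho)}\Big\rceil
\end{equation}
windows. For $k\ge2\tau$ the last completed cycle began no earlier than $(k-2\tau)T$, so it had $|e|\le\rho^{k-2\tau}|\theta|+\bar k\nu$. By \eqref{cert},
\[
|\tilde\theta_i(kT)|\le R+|e|\le4\rho^{k-2\tau}|\theta|+\delta/\sqrt q.
\]
For $k<2\tau$ the final bound follows from monotonicity. Also $4\sqrt q\le\rho^{-\tau}$. Counting running sums, the estimator has $2sq$ coarse registers, $5q$ fine ones and a stage counter. We have proved the following.

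\begin{proposition}\label{pro2}
For $q\ge2$ the estimator \eqref{grad}, \eqref{probe}, \eqref{box} satisfies Assumption \ref{ass1} with
\[
B\le Cq\,\big[s\log(q\bar k)+\log(1/\delta)\big].
\]
Each $|\tilde\theta_i|$ is nonincreasing, for every bounded regressor and every $\theta\in\rea^q$. If $m\in\calm(\alpha,\beta)$ and $|\theta|\le1$, then, with $\tau$ given by \eqref{tau},
\[
|\tilde\theta(kT)|\le\rho^{\,k-3\tau}|\theta|+\delta,\qquad k\le\bar k.
\]
\end{proposition}

\begin{remark}
In exact arithmetic one takes $\nu=0$ and never halts. With $s=1$ the estimator then has $7q$ real registers and a counter. By \eqref{cert} it converges whenever \eqref{grad} converges from every initial time and state, with or without PE. Generating an extended regressor from gradient dynamics goes back to \cite{GD}, where the full matrix is kept. Projection onto a guaranteed set is the usual device of set-membership estimation.
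\end{remark}

\subsection{Discussion}

Three comments delimit Proposition \ref{pro1}.
\begin{itemize}
\item[R1.] It concerns a guarantee that, as in DREM, holds surely and without knowledge of the excitation level. It does not apply if monotonicity is required only on a given class $\calm(\alpha,\beta)$, or only with high probability.
\item[R2.] Requiring monotonicity for all PE regressors, of unspecified level and window, does not avoid the bound. The regressor $m'$ in the proof can be continued after $kT$ to a PE one.
\item[R3.] A known bound on $\theta$ does not remove the cost either. By (ii), the estimator can then start adapting only $O(B/q)$ parameters per window on average.
\end{itemize}

\section{The Cost of Fast Convergence}
\label{sec4}

After its dead time, the estimator of Proposition \ref{pro2} contracts by $\rho$ per window. We show that with subquadratic memory this cannot be improved, even if monotonicity is abandoned. The use of high moments to absorb the number of states comes from \cite{RAZ2,SSV}. The control of averages over balls under random projections follows the approach of \cite{OAI1,OAI2}. What is added is a dependent regressor that saturates \eqref{pe}, and an estimate that loses only $e^{o(q)}$ per step, which is what identifies the exact rate.

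\subsection{A randomly turning regressor}

Assume for now that $q=2d$, $2\le\beta/\alpha\le q$ and $q\le B\le cq^2$. Set
\[
a:=\frac d2,\qquad p:=\lceil\sqrt B\rceil,\qquad\eta:=\frac pd,\qquad\sigma:=\frac{\sqrt{\rho^{-2}-1}}{1-3\eta}.
\]
For small $c$ we have $p\ge\max\{8,\sqrt d\}$, $\eta\le1/30$ and $d^{-1/2}\le\sigma\le4$.

Let $O\in\rea^{d\times d}$ and $Q\in\rea^{q\times q}$ be uniformly distributed orthogonal matrices. Let $\Xi\in\rea^{d\times d}$ have independent $N(0,1/d)$ entries, conditioned on $\|\Xi\|\le3$. That event has probability at least $1-e^{-d/2}\ge\frac12$ \cite{DAVSZA}. Take the three matrices independent and define
\[
A:=O+\eta\Xi,\qquad V:=Q(\rea^d\times\{0\}),\qquad U:=Q\{(b,\sigma Ab):b\in\rea^d\}.
\]
Both $U$ and $V$ have law $\mu$. The singular values of $A$ lie in $[1-3\eta,1+3\eta]$, so the principal angles between $U$ and $V$ have cosines at most $\rho$. The eigenvalues of $P_{U^\perp}+P_{V^\perp}$ are one plus or minus these cosines, and lie in $[1-\rho,1+\rho]$.

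Let $V_0,V_1,\dots$ be the stationary Markov chain in which each pair $(V_{l-1},V_l)$ has the law of $(U,V)$. In window $l$ the regressor scans $V_{l-1}^\perp$ during the first half and $V_l^\perp$ during the second, both with weight $(\alpha+\beta)/2$. Then $m\in\calm(\alpha,\beta)$ almost surely.

\subsection{The effect of one turn}

For a Borel function $f:\rea^q\times\Gr(d)\to[0,\infty]$, let $\langle f\rangle_{z,r}(V)$ be the average of $f(\cdot,V)$ over the $d$-dimensional ball $\{z+u:u\in V,\ |u|\le r\}$. Define
\[
\caln(f):=\sup_{z\in\rea^q,\ r>0}r^a\,\big\|\langle f\rangle_{z,r}\big\|_{L^p(\mu)},\qquad
(\calk f)(\theta,U):=\E[f(\theta,V)\,|\,U].
\]

\begin{lemma}\label{lem2}
$\caln(\calk f)\le\rho^{-a}e^{Cp\log(1/\eta)}\,\caln(f)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} By translating and scaling $\theta$, it suffices to bound the term $z=0$, $r=1$ of $\caln(\calk f)$. The preimage of the unit ball of $U$ under $b\mapsto Q(b,\sigma Ab)$ lies between the balls of radii $\rho(1-3\eta)/(1+3\eta)\ge\rho e^{-7\eta}$ and $\rho$. Put $g(\theta,V):=f(\rho\theta,V)$, so that $\caln(g)=\rho^{-a}\caln(f)$. Abbreviate $g(Q(b,v),V)$ to $g(b,v)$. By Jensen's inequality for the conditional expectation,
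\begin{equation}\label{red}
\big\|\langle\calk f\rangle_{0,1}\big\|_{L^p(\mu)}\le e^{7p}\Big(\E_{Q,A}\big[\E_b\,g(b,\sigma Ab)\big]^p\Big)^{1/p},
\end{equation}
where $b$ is uniform in the unit ball of $\rea^d$.

For $i\ge0$ let $s_i:=(1+\eta^2)^{-i}$ and $r_i:=(1+2\eta^2)s_i$, and put
\[
S_i(V):=r_i^a\big(\E_z\langle g\rangle_{z,r_i}(V)^p\big)^{1/p},\qquad z\sim N(0,64I_q/d).
\]
By Fubini's theorem, $\|S_i\|_{L^p(\mu)}\le\caln(g)$.

\emph{Step 2: one sample.} Fix $Q$, a subspace $E\subset\rea^d$ of dimension less than $p$, a linear map $L:E\to\rea^d$ with $\|L\|\le2$, and a unit vector $\omega$. With $\zeta\sim N(0,I_d/d)$ independent of $b$, put
\begin{equation}\label{sample}
s:=|P_{E^\perp}b|,\qquad v:=\sigma\big[LP_Eb+s(\omega+\eta\zeta)\big].
\end{equation}
We claim that
\begin{equation}\label{claim}
\E\,g(b,v)\le\Psi(V):=\sum_{i\ge0}\lambda_iS_i(V),\qquad
\lambda_i:=\Big(\frac3{\eta^2s_i}\Big)^pe^{6p}\,r_i^{d-a}\Big(\frac C{\sigma\eta^3s_i^2}\Big)^{d/p}.
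\end{equation}
We use the elementary fact that, for $\varsigma<\varsigma_1$, the ratio of the densities of $N(v',\varsigma^2I_d)$ and $N(v'',\varsigma_1^2I_d)$ is at most
\begin{equation}\label{ratio}
(\varsigma_1/\varsigma)^d\exp\frac{|v'-v''|^2}{2(\varsigma_1^2-\varsigma^2)}.
\end{equation}

The part of the unit ball where $s_{i+1}<s\le s_i$ is covered by at most $(3/(\eta^2s_i))^p$ cells on which $|P_Eb-u_0|\le\eta^2s_i$, with $u_0$ in the unit ball of $E$. For $b$ in such a cell, $v$ is Gaussian with covariance $\sigma^2\eta^2s^2I/d$. Its mean is within $3\sigma\eta^2s_i$ of $v_0:=\sigma(Lu_0+s_i\omega)$. By \eqref{ratio} its density is at most
\[
(1+\eta)^{d/2}(1+\eta^2)^de^{9\eta d/2}\le e^{6p}
\]
times that of $v^*\sim N(v_0,(1+\eta)\sigma^2\eta^2s_i^2I/d)$. The latter law does not depend on $b$.

Let $u$ be independent of $v^*$ and uniform in the ball of $\rea^d$ with center $u_0$ and radius $\eta^2s_i$. The cell lies in the ball of radius $r_i$ about every such $u$. Its contribution to $\E g(b,v)$ is therefore at most
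\[
e^{6p}r_i^d\,\E\langle g\rangle_{Q(u,v^*),r_i}(V)\le e^{6p}r_i^d\big(\E\langle g\rangle_{Q(u,v^*),r_i}(V)^p\big)^{1/p}.
\]
We compare with $N(0,64I_d/d)$. The relative density of $u$ is at most $(C/(\eta^2s_i))^d$, because $|u|\le2$ and the unit ball has volume at least $(2/\sqrt d)^d$. That of $v^*$ is at most $(C/(\sigma\eta s_i))^d$, by \eqref{ratio} and $|v_0|\le12$. The law of $z$ is rotation invariant, so the last display is at most $e^{6p}r_i^{d-a}(C/(\sigma\eta^3s_i^2))^{d/p}S_i(V)$. Summing over cells and over $i$ proves \eqref{claim}.

\emph{Step 3: $p$ samples.} Keep $Q$ fixed and remove the conditioning on $\Xi$. With $b_1,\dots,b_p$ independent copies of $b$, the expectation over $A$ in \eqref{red} is at most
\begin{equation}\label{rep}
2\,\E\prod_{l=1}^p\mathbf 1\{\|\Xi|_{E_l}\|\le3\}\,g(b_l,\sigma Ab_l),\qquad E_l:=\mathrm{span}(b_1,\dots,b_{l-1}).
\end{equation}
Condition on $b_1,\dots,b_{l-1}$ and on the restrictions of $O$ and $\Xi$ to $E_l$. This fixes the earlier factors and the $l$-th indicator. Let $n$ be the unit vector along $P_{E_l^\perp}b_l$. Whatever $b_l$ is, $\omega:=On$ is uniform on the unit sphere of $(OE_l)^\perp$, and $\zeta:=\Xi n$ is an independent $N(0,I_d/d)$ vector. So $b_l,\omega,\zeta$ are conditionally independent.

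Thus $\sigma Ab_l$ has the form \eqref{sample} with $L=A|_{E_l}$, and $\|L\|\le2$ when the indicator equals one. By \eqref{claim}, the $l$-th factor has conditional mean at most $\Psi(V)$. Applying this for $l=p,\dots,1$ bounds \eqref{rep} by $2\Psi(V)^p$. By Minkowski's inequality, \eqref{red} is at most $2e^{7p}\caln(g)\sum_i\lambda_i$.

\emph{Step 4: summation.} The exponent of $s_i$ in $\lambda_i$ is $d/2-p-2d/p\ge1$, and $\sum_is_i\le2/\eta^2$. We have $d/p\le p$ and $(1+2\eta^2)^{d/2}\le e^p$. Since $\eta^{-2}\le d$ and $x/\log x$ increases for $x\ge e$,
\[
\frac dp\log\frac1\sigma\le\frac{\log d}{2\eta}\le p\log\frac1\eta.
\]
Hence $\sum_i\lambda_i\le e^{Cp\log(1/\eta)}$, as required.
\end{proof}

\subsection{The optimal rate}

\begin{proposition}\label{pro3}
Let $\beta\ge2\alpha$ and $q\le B\le cq^2$, and put
\begin{equation}\label{eps}
\varepsilon:=C\,\frac{\sqrt B}q\log\frac{q^2}B.
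\end{equation}
For every estimator satisfying Assumption \ref{ass1}, possibly randomized, and every $k\ge1$, there are $m\in\calm(\alpha,\beta)$ and $|\theta|\le1$ such that
\[
\E|\tilde\theta(kT)|\ge(\rho\,e^{-\varepsilon})^k.
\]
The expectation is over the randomness of the estimator.
\end{proposition}

\begin{proof}
If $q$ is odd, set $\theta_q=0$ and reserve a fixed part of each half window to excite that coordinate with weight $\alpha/2$. Then work with the remaining coordinates. If $\beta/\alpha>q$, use the smaller class $\calm(\alpha,q\alpha)$. Its factor $(q-1)/(q+1)$ is at least $\rho e^{-3/q}$, and $3/q$ is absorbed in $\varepsilon$. So we may use the random regressor constructed above.

Given $V_0$, let $\theta$ be uniform in the unit ball of $V_0$ and independent of the rest of the chain. It suffices to bound the average error under this law for a deterministic estimator, since the bound can then be averaged over the estimator's randomness.

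Let $\xi_l$ be the state at time $(l+\frac12)T$, and $\xi_{-1}:=x_0$. Between these instants only one subspace is scanned. Hence, for suitable maps,
\[
\xi_l=\bar F_l(\xi_{l-1},V_l,P_{V_l^\perp}\theta),\qquad\hat\theta(kT)=\bar H(\xi_{k-1},V_k,P_{V_k^\perp}\theta).
\]
For each state $x$ define, backwards in $l$,
\[
f_k^x(\theta,V):=|\bar H(x,V,P_{V^\perp}\theta)-\theta|^{-a},\qquad
f_l^x(\theta,V):=(\calk f_{l+1}^{x'})(\theta,V),\quad x':=\bar F_l(x,V,P_{V^\perp}\theta).
\]
By the Markov property,
\[
\E|\tilde\theta(kT)|^{-a}=\E\langle f_0^{x_0}\rangle_{0,1}(V_0)\le\caln(f_0^{x_0}).
\]

On a ball parallel to $V$, the value of $\bar H$ is constant. The average of $|\bar H-\theta|^{-a}$ over the ball is largest when $\bar H$ is its center, and then equals $r^{-a}d/(d-a)$. Thus $\caln(f_k^x)\le2$.

The state $x'$ is also constant on such a ball. Consequently
\[
\langle f_l^x\rangle_{z,r}^p\le\sum_{x''}\langle\calk f_{l+1}^{x''}\rangle_{z,r}^p,
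\]
with the sum over all states. By Lemma \ref{lem2},
\[
\max_x\caln(f_l^x)\le2^{B/p}\rho^{-a}e^{Cp\log(1/\eta)}\max_x\caln(f_{l+1}^x).
\]
Since $B/p\le p$, iteration gives $\E|\tilde\theta(kT)|^{-a}\le\rho^{-ak}e^{Ckp\log(1/\eta)}$. By Jensen's inequality, $\E|\tilde\theta(kT)|\ge\rho^ke^{-Ck\eta\log(1/\eta)}$. The claim follows because $\eta$ is within absolute factors of $\sqrt B/q$.
\end{proof}

\subsection{A general trade-off}

Consider the deterministic estimators that satisfy Assumption \ref{ass1} and have every $|\tilde\theta_i|$ nonincreasing, for all bounded regressors and all $\theta\in\rea^q$. For $0<\delta\le\frac12$, let $k_\star$ be the least $k$ such that one of them guarantees $|\tilde\theta(kT)|\le\delta$ for all $m\in\calm(\alpha,\beta)$ and $|\theta|\le1$. Write $C_\rho$ for large constants that depend only on $\rho$.

Proposition \ref{pro1}(i), with zero tolerance and $|\theta|=1$, and Proposition \ref{pro3} bound $k_\star$ from below. For an upper bound, suppose $C_\rho q\log(q/\delta)\le B\le cq^2$. Use Proposition \ref{pro2} with accuracy $\delta/2$ and $\bar k=3\tau+\lceil\log(2/\delta)/\log(1/\rho)\rceil$. Then $\log(q\bar k)\le C_\rho\log q$ for every $s$, so we can afford $s$ of the order of $B/(q\log q)$. By \eqref{tau}, $\tau\le C_\rho(q^2/B)\log^2q$. This yields the final statement.

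\begin{proposition}\label{pro4}
Let $\beta\ge2\alpha$, $0<\delta\le\frac12$ and $C_\rho q\log(q/\delta)\le B\le cq^2$. With $\varepsilon$ as in \eqref{eps},
\[
\max\Big\{c\,\frac{q^2}B,\ \frac{\log(1/\delta)}{\log(1/\rho)+\varepsilon}\Big\}\ \le\ k_\star\ \le\ C_\rho\frac{q^2}B\log^2q+\frac{\log(1/\delta)}{\log(1/\rho)}.
\]
\end{proposition}

\section{Concluding Remarks and Future Research}
\label{sec5}

For estimators of finite precision, the quadratic size of the extension in DREM cannot be reduced without loss. Monotonicity for all regressors survives with less memory, at the price of a dead time of order $q^2/B$, up to logarithmic factors for a fixed condition number. An improvement on the worst-case rate of the sampled gradient does not survive when $B=o(q^2)$.

Several questions remain. The constants obtained here are very small, so the lower bounds describe growth with $q$ and give no numerical information in low dimension. The factor $\log^2q$ in Proposition \ref{pro4}, and the dependence of the dead time on $\beta/\alpha$, are not settled. For sliding windows, the inclusions after \eqref{pe} determine the optimal rate only up to constant factors. Finally, our regressors are unstructured. Those generated by a linear plant have a shift structure, and it would be useful to know how far it lowers the cost of mixing.

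\end{document}
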